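# The Width of a Gated MLP: Optimal Rates for Modular Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular decomposition (MoDeGPT; Lin et al., 2024) narrows a Transformer MLP by selecting neurons and refitting the down matrix. It places gated and ungated MLPs in one class. We ask whether they are equally compressible, and show that they are not. Error is measured against the largest output that any subset of the neurons can produce. In hidden dimension $d$, the worst-case width needed for a small relative error $\varepsilon\ge d^{-1/2}$ is $\Theta(d/\varepsilon^2)$ for a plain MLP, $\Theta(d^{3/2}/\varepsilon)$ for a bilinear MLP, and $\tilde\Theta(d^2/\varepsilon^2)$ for SwiGLU, GEGLU and ReGLU. The lower bounds hold even if the compressed module is retrained on the calibration distribution with arbitrary weights and activations. For gated modules, sampling $O(d^2/\varepsilon^2)$ neurons by the product of their three weight norms is accurate on all inputs at once and needs no calibration data. No calibration-free selection of neurons improves this width by more than a constant factor.

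## 1 Introduction

Structured compression replaces a module by a narrower one. MoDeGPT sorts Transformer modules into three types by their nonlinearities and assigns a matrix decomposition to each. The MLP is Type I and is handled by Nyström approximation. The gated MLP of LLaMA joins this type by stacking its gate and up matrices and treating their product as one activation.

This lets one algorithm serve both architectures. However, its error bound depends on the spectrum of the activation correlation, so it does not say how much redundancy either architecture must contain. We therefore ask: **how wide can an MLP be before it is necessarily compressible, and does gating change the answer?**

Gating changes it from linear to quadratic in $d$. If a unit input is split into $J$ blocks $x_j$, then $\sum_j|x_j|$ can reach $\sqrt J$, whereas $\sum_j|x_j||z_j|\le1$ for every unit $z$. A product of two projections can thus hold many unrelated subnetworks without increasing the scale of its output. Our contributions are as follows.

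- We determine the worst-case width of plain, bilinear and nonlinearly gated modules, the last up to logarithms (Table 1). MoDeGPT's search space attains all three rates, so retraining cannot improve the exponents.
- We prove a uniform error bound for sampling gated neurons. It has no logarithmic factor and does not depend on the original width.
- We show that this bound has exactly the right order for calibration-free selection, and that any calibration-free compression format needs $\Omega(d^3/\varepsilon^2)$ bits.

**Table 1.** Worst-case widths for relative error $\varepsilon$.

| Module | Plain | Bilinear | SwiGLU, GEGLU, ReGLU |
|---|---|---|---|
| Sufficient | $O(d/\varepsilon^2)$ | $O(d^{3/2}/\varepsilon)$ | $O(d^2/\varepsilon^2)$ |
| Necessary, even with retraining | $\Omega(d/\varepsilon^2)$ | $\Omega(d^{3/2}/\varepsilon)$ | $\Omega(d^2/(\varepsilon^2\log^6d))$ |
| Method | CR sampling | Nyström | three-factor CR sampling |
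| Result | Theorem 1 | Theorem 2 | Theorem 3 |

## 2 Background and Related Work

### 2.1 Related works

**Neuron pruning.** Spectral pruning (Suzuki et al., 2018), interpolative decomposition (Chee et al., 2021), MoDeGPT and A³ (Wong et al., 2025) select neurons using calibration activations. Mussay et al. (2020) give data-independent coresets. El Cheairi et al. (2025) and Wang et al. (2026) prove that wide ungated networks are compressible. We know of no earlier matching bounds for gated modules.

**Sparsification.** Sums of $|a_i\cdot x|^p$ can be reduced to $O(d/\varepsilon^2)$ terms for $p=2$ (Batson et al., 2012) and $p=1$ (Reis and Rothvoss, 2026). For $p>2$ and fixed error, about $d^{p/2}$ terms suffice (Bourgain et al., 1989). Gajjar et al. (2024) obtain nearly linear size with one Lipschitz nonlinearity. Counting factors would therefore suggest width $d^{3/2}$ for gated modules, which turns out to be wrong for nonlinear gates. Sensitivity sampling with a union bound gives about $d^{5/2}/\varepsilon^2$.

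**Techniques.** Our lower bounds count sign patterns of orthogonal coefficients, as Maiorov (1999) did for ridge functions. Our sampling bound uses Gaussian smoothing and the PAC-Bayesian inequality, following Oliveira (2016), Zhivotovskiy (2024) and especially Aden-Ali (2025), who treats multilinear tensors and recovers an estimate of Latała (2006). The additional steps here are to control the variance terms by the scale of the module and to handle the nonlinear gate without a logarithmic loss.

### 2.2 MLP architectures

Inputs lie in the Euclidean unit ball $B\subset\mathbb R^d$, with $d\ge2$. Other radii can be absorbed into the weights. A module of width $m$ is $f(x)=\sum_{i=1}^m h_i(x)v_i$, where

$$\text{(plain)}\quad h_i(x)=\sigma(u_i\cdot x),\qquad\qquad\text{(gated)}\quad h_i(x)=\sigma(g_i\cdot x)\,(u_i\cdot x).$$

Here $g_i,u_i,v_i\in\mathbb R^d$ are the nonzero gate, up and down vectors. Throughout, $\sigma$ is 2-Lipschitz and $\sigma(0)=0$.

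A gated module is *bilinear* if $\sigma(t)=t$. We call $\sigma$ *rectifying* if $\sigma(t)-t_+$ is bounded, where $t_+=\max(t,0)$. ReLU, GELU and SiLU are rectifying, and give ReGLU, GEGLU and SwiGLU (Shazeer, 2020). The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.3 Standard tools

**I. Maurey sampling** (Pisier, 1981). Let $F=\sum_iF_i$ in a Hilbert space. Drawing $k$ terms independently with probabilities proportional to $\|F_i\|$ gives an unbiased estimate with mean squared error at most $(\sum_i\|F_i\|)^2/k$.

**II. Sign patterns** (Warren, 1968; Pollack and Roy, 1993). Any $N$ real polynomials of degree at most $q$ in $M\le N$ variables realize at most $(8eqN/M)^M$ sign vectors in $\{-,0,+\}^N$.

**III. Random sign matrices** (Vershynin, 2018, Theorem 4.4.5). There is a constant $C_1$ such that a random sign matrix with $D$ rows and at most $D$ columns has spectral norm at most $C_1\sqrt D$ with probability at least $1-2e^{-2D}$.

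We also use Bernstein's inequality, the bounded differences inequality and the Rademacher contraction principle.

## 3 Optimal Widths

### 3.1 Reconstruction objective

For a calibration distribution $\nu$ on $B$, put $\|F\|_\nu^2=\mathbb E_{x\sim\nu}|F(x)|^2$. Then $\|f-\hat f\|_\nu^2$ is MoDeGPT's reconstruction error per token. The calibration-free error is $\|f-\hat f\|_\infty=\sup_{x\in B}|f(x)-\hat f(x)|$.

We use two search spaces. A *column selection* of width $k$ has the form $\sum_{i\in S}h_i(x)\hat v_i$, with $|S|\le k$ and free $\hat v_i$. This is the space MoDeGPT searches. A *competitor* of width $k$ is any function

$$\hat f(x)=\sum_{l=1}^k\phi_l(\hat g_l\cdot x)\,(\hat u_l\cdot x+\hat b_l)\,\hat v_l$$

with arbitrary real weights and arbitrary continuous $\phi_l$. Competitors include all plain and gated modules of width $k$.

**Definition 1.** The *scale* and *mass* of a gated module are

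$$\Lambda=\sup_{x,z,y\in B}\sum_i|g_i\cdot x|\,|u_i\cdot z|\,|v_i\cdot y|,\qquad \mu=\sum_i|g_i||u_i||v_i|.$$

For a plain module, omit the gate factor.

The scale is unchanged when a neuron's three vectors are multiplied by numbers whose product is one. It is also, up to a constant, the largest damage that deleting neurons can do.

**Lemma 1 (Scale of a module).**

(a) If $j$ of the three factors in each summand of $\Lambda$ are replaced by the corresponding norms $|g_i|,|u_i|,|v_i|$, the supremum is at most $(\pi d/2)^{j/2}\Lambda$. In particular, $\mu\le(\pi d/2)^{3/2}\Lambda$.

(b) For bilinear, ReGLU, GEGLU and SwiGLU modules,
$$\frac{\Lambda}{4\pi}\le\max_{S}\Big\|\sum_{i\in S}h_iv_i\Big\|_\infty\le2\Lambda.$$

All upper bounds below hold for $0<\varepsilon\le1$. Proofs are in Appendix A.

### 3.2 Algorithms

**Plain modules.** This case is the baseline. Its upper bound is an application of Maurey sampling.

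**Theorem 1 (Plain MLP compression).**

(a) For every plain module and every $\nu$, some column selection of width $\lceil\pi^2d/\varepsilon^2\rceil$ satisfies $\|f-\hat f\|_\nu\le\varepsilon\Lambda$.

(b) Let $\sigma$ be rectifying and $d^{-1/2}\le\varepsilon\le c$. For some plain module and some $\nu$, every competitor with this error has width at least $cd/\varepsilon^2$.

**Bilinear modules.** Here refitting the down matrix makes the error decay as $1/k$. Algorithm 1 uses MoDeGPT's refit, but the ridge leverage scores that MoDeGPT sorts become inclusion probabilities.

> **Algorithm 1.** Bilinear compression by Nyström approximation.
> 1. Rescale each neuron so that $|g_i||u_i|=|v_i|$.
> 2. Set $K_{ij}=\mathbb E_\nu[h_ih_j]$ and $\lambda=\varepsilon^2\Lambda^2/(2\mu)$.
> 3. Draw $S$ with probability proportional to $\det(K_{SS}/\lambda)$.
> 4. Keep the neurons in $S$ and replace the down matrix $W_D$ by $K_{SS}^{-1}K_{S,:}W_D$.

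**Theorem 2 (Bilinear MLP compression).**

(a) For every bilinear module and every $\nu$, Algorithm 1 returns with positive probability a column selection of width at most $\sqrt2\,\mu/(\varepsilon\Lambda)\le3d^{3/2}/\varepsilon$ with $\|f-\hat f\|_\nu\le\varepsilon\Lambda$.

(b) Let $d^{-1/2}\le\varepsilon\le c$. For some bilinear module and some $\nu$, every competitor with this error has width at least $cd^{3/2}/\varepsilon$.

The same width suffices without calibration, but only if new neurons are allowed.

**Proposition 1 (Calibration-free bilinear compression).**

(a) Every bilinear module is within $\varepsilon\Lambda$ in $\|\cdot\|_\infty$ of a bilinear module of width at most $2\lceil\mu/(\varepsilon\Lambda)\rceil$.

(b) For some bilinear module, every column selection with $\|f-\hat f\|_\infty\le\Lambda/3$ has width at least $\lfloor d/2\rfloor^2/2$.

**Nonlinearly gated modules.** For general gates we use a three-factor version of CR sampling (Drineas et al., 2006), the decomposition that MoDeGPT reserves for queries and keys. It reads only the weights.

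> **Algorithm 2.** Gated compression by three-factor CR sampling.
> 1. Set $\pi_i=|g_i||u_i||v_i|/\mu$.
> 2. Draw $i_1,\dots,i_k$ independently from $(\pi_i)$.
> 3. Return $\hat f=\sum_{l}h_{i_l}v_{i_l}/(k\pi_{i_l})$.

**Theorem 3 (Gated MLP compression).**

(a) For every gated module, Algorithm 2 satisfies
$$\mathbb E\|f-\hat f\|_\infty\le C\Lambda(\sqrt\tau+\tau),\qquad\tau=\frac{\sqrt d\,\mu}{k\Lambda}\le\frac{2d^2}{k}.$$
Hence one column selection of width $O(d^2/\varepsilon^2)$ has error at most $\varepsilon\Lambda$ for every $\nu$ simultaneously.

(b) Let $\sigma$ be rectifying and $d^{-1/2}\le\varepsilon\le c/\log^2d$. For some gated module and some $\nu$, every competitor with $\|f-\hat f\|_\nu\le\varepsilon\Lambda$ has width at least $cd^2/(\varepsilon^2\log^6d)$.

Thus calibration, refitting and retraining together improve the worst-case width of Algorithm 2 by at most a polylogarithmic factor. For calibration-free compression, the logarithms in the lower bound can be removed.

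**Proposition 2 (Exact order without calibration).** Let $\sigma$ be rectifying and $d^{-1/2}\le\varepsilon\le c$.

(a) Any encoding from which every gated module with $\Lambda\le1$ can be reconstructed to uniform error $\varepsilon$ uses at least $cd^3/\varepsilon^2$ bits in the worst case.

(b) For some gated module, every column selection with $\|f-\hat f\|_\infty\le\varepsilon\Lambda$ has width at least $cd^2/\varepsilon^2$.

Part (a) puts no restriction on the decoder. It covers quantization, low-rank factorization and distillation into any architecture.

## 4 Conclusion

The Type-I class contains three compression problems, with dimension exponents $1$, $3/2$ and $2$. A plain MLP is necessarily redundant once its expansion ratio $m/d$ exceeds a constant depending on the accuracy. A SwiGLU module can remain incompressible up to a ratio of order $d$. Guarantees for gated modules at practical widths must therefore use properties of the trained weights or of the data.

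## A Proofs

### A.1 Proof of Lemma 1: Scale of a module

(a) A standard Gaussian vector $\gamma$ satisfies $\mathbb E|g\cdot\gamma|=\sqrt{2/\pi}\,|g|$ and $\mathbb E|\gamma|\le\sqrt d$. Substitute independent Gaussians for $j$ of the variables in
$$\sum_i|g_i\cdot x||u_i\cdot z||v_i\cdot y|\le\Lambda|x||z||y|$$
and take expectations.

(b) Call the maximum $A$. The upper bound follows from $|\sigma(t)|\le2|t|$.

For the lower bound, splitting the neurons by sign gives $\sum_i|h_i(x)||v_i\cdot y|\le2A$ for $x,y\in B$. The three nonlinear activations satisfy $\sigma(t)-\sigma(-t)=t$, so all four satisfy $|t|\le|\sigma(t)|+|\sigma(-t)|$. Adding the inequalities for $x$ and $-x$ gives
$$\sum_i|g_i\cdot x||u_i\cdot x||v_i\cdot y|\le4A.$$
Now average $x$ over the unit circle of a plane containing given $x_0,z_0\in B$. For a uniform angle $t$ and any $\varphi$,
$$\mathbb E|\cos t\cos(t-\varphi)|=\tfrac12\mathbb E|\cos\varphi+\cos(2t-\varphi)|\ge1/\pi.$$
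So the average of $|g_i\cdot x||u_i\cdot x|$ is at least $|g_i\cdot x_0||u_i\cdot z_0|/\pi$, and $\Lambda\le4\pi A$. ∎

### A.2 A counting lemma

Our hard modules store an array of signs that can be read from any good approximation.

**Lemma 2.** Let $n,p\ge2$ and $J(n+p)\le2d$, and let $\xi$ be uniform on $S^{n-1}$. Let $A_1,\dots,A_J$ be affine maps sending this sphere into $B$, and let $\nu$ be the law of $A_j\xi$ for uniform $j$. Let $P_1,\dots,P_D$ be polynomials in $\xi$ of degree at most $p$ whose Gram matrix has norm at most 2. Suppose that functions $f_\omega$, indexed by arrays of vectors $\omega_{jr}\in\{\pm1\}^d$, satisfy
$$\mathbb E[f_\omega(A_j\xi)P_r(\xi)]=\kappa\,\omega_{jr}\qquad(j\le J,\ r\le D)$$
for some $\kappa>0$. Then every set containing at least half of the arrays contains an $\omega$ for which any competitor with $\|f_\omega-\hat f\|_\nu\le\kappa\sqrt{Dd/8}$ has width at least $cJD/\log p$.

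*Proof.* Put $N=JDd$ and $q_{jr}=\mathbb E[\hat f(A_j\xi)P_r(\xi)]$, where $\hat f$ has width $k$. We first show that the $N$ coordinates of $q$ are fixed polynomials in few variables.

On sphere $j$, a competitor neuron has the form $\phi(w\cdot\xi)(u\cdot\xi+u_0)\hat v$ with $|w|=1$. Given $w\cdot\xi=t$, we have $\xi=tw+\sqrt{1-t^2}\,\zeta$, with $\zeta$ uniform on the unit sphere of $w^\perp$. Odd moments of $\zeta$ vanish. Its moments of order $2i$ are fixed polynomials of degree $i$ in the entries of $I-ww^\top$. Hence, for a polynomial $Q$ of degree at most $p+1$, the function $\mathbb E[Q(\xi)\mid w\cdot\xi=t]$ is a polynomial of degree at most $p+1$ in each of $t$ and $w$.

The neuron's contribution to $q_{jr}$ is therefore a fixed polynomial of degree at most $p+4\le3p$ in $w,u,u_0,\hat v$ and the moments $\mathbb E[\phi(w\cdot\xi)(w\cdot\xi)^i]$, $0\le i\le p+1$. The total number of variables is
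$$M=k\big(d+J(2n+p+3)\big)\le Ckd.$$

If $\hat f$ has the stated error, Bessel's inequality gives
$$\sum_{j,r}|q_{jr}-\kappa\omega_{jr}|^2\le2J\|f_\omega-\hat f\|_\nu^2\le\kappa^2N/4.$$
So $\operatorname{sign}q$ agrees with $\omega$ in at least $3N/4$ places. By Hoeffding's inequality, one sign vector does this for at most a fraction $e^{-N/8}$ of the arrays.

Suppose width $k$ suffices for half of the arrays. Then either $M>N$, or Tool II gives $(24epN/M)^M\ge\frac12e^{N/8}$. In both cases $N/M\le C\log p$, so $k\ge cJD/\log p$. ∎

We use three conventions in the lower bounds.

- The hypothesis $d^{-1/2}\le\varepsilon\le c$ lets us assume that $d$ is large. Each construction uses a small constant $c_0$, chosen before $c$.
- Let $\Omega_j$ be the matrix with rows $\omega_{j1},\dots,\omega_{jD}$. Call $\omega$ *regular* if $\|\Omega_j\|\le C_1\sqrt D$ for all $j$. In each construction, $J$ and the row length are at most $D$, so at least $3/4$ of the arrays are regular by Tool III. We check that $\Lambda\le1$ for regular arrays.
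- When $\sigma$ is rectifying, we build the example with ReLU and prove the lower bound for absolute error $2\varepsilon$. This suffices because $\sigma(Rt)/R\to t_+$ uniformly as $R\to\infty$, and this rescaling of the weights preserves $\Lambda$.

### A.3 Proof of Theorem 1: Plain modules

(a) Let $\Sigma=\mathbb E_\nu xx^\top$, so $\operatorname{tr}\Sigma\le1$. For independent $z\sim N(0,\Sigma)$ and $y\sim N(0,I)$,
$$\sum_i\|h_i\|_\nu|v_i|\le2\sum_i(u_i^\top\Sigma u_i)^{1/2}|v_i|=\pi\,\mathbb E\sum_i|u_i\cdot z||v_i\cdot y|\le\pi\sqrt d\,\Lambda.$$
Apply Tool I.

(b) Let $h$ be the largest even integer at most $c_0/\varepsilon^2$, so $2\le h<d$. Take an $h$-regular graph on $d$ vertices, with $D=dh/2$ edges, and put
$$f_\omega(x)=\frac1{C_1\sqrt{2hD}}\sum_{r=\{a,b\}}(x_a+x_b)_+\,\omega_r.$$
The up matrix has norm at most $\sqrt{2h}$. By Cauchy–Schwarz, $\Lambda\le1$ for regular $\omega$.

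Use Lemma 2 with $J=1$, $n=d$, $p=2$ and the orthonormal polynomials $P_{\{a,b\}}=\sqrt{d(d+2)}\,\xi_a\xi_b$. By sign symmetry, only the neuron $\{a,b\}$ correlates with $P_{\{a,b\}}$. By homogeneity, with $\gamma$ standard Gaussian,
$$\mathbb E[(\xi_a+\xi_b)_+\xi_a\xi_b]=\frac{\mathbb E[(\gamma_a+\gamma_b)_+\gamma_a\gamma_b]}{\mathbb E|\gamma|^3}=\frac1{2\sqrt\pi\,\mathbb E|\gamma|^3}\ge cd^{-3/2}.$$
Thus $\kappa\sqrt{Dd/8}\ge c/\sqrt h\ge2\varepsilon$, and the width is at least $cD\ge cd/\varepsilon^2$. ∎

### A.4 Proof of Theorem 2 and Proposition 1: Bilinear modules

*Theorem 2(a).* Let $\Phi$ have columns $g_i\otimes u_i$, and let $\Sigma=\mathbb E_\nu(x\otimes x)(x\otimes x)^\top$. After the rescaling, $\|\Phi\|_F^2=\|W_D\|_F^2=\mu$. Since $K=\Phi^\top\Sigma\Phi$ and $\operatorname{tr}\Sigma\le1$,
$$\operatorname{tr}K^{1/2}=\|\Sigma^{1/2}\Phi\|_*\le\|\Sigma^{1/2}\|_F\|\Phi\|_F\le\sqrt\mu.$$
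The normalizing constant of the distribution of $S$ is $\det(I+K/\lambda)$. Differentiating it in $\lambda$ gives
$$\mathbb E|S|=\operatorname{tr}K(K+\lambda I)^{-1}\le\frac{\operatorname{tr}K^{1/2}}{2\sqrt\lambda}\le\frac{\mu}{\sqrt2\,\varepsilon\Lambda}.$$

The expected error has a known closed form (Dereziński et al., 2020), which we rederive. For $F=\sum_iw_ih_i$, the Gram determinant of $(h_i)_{i\in S}$ together with $F$ is $\det(K_{SS})\operatorname{dist}^2(F,\operatorname{span}_{i\in S}h_i)$. Summing with weights $\lambda^{-|S|}$ and taking a Schur complement gives
$$\mathbb E\operatorname{dist}^2=w^\top\big(K-K(K+\lambda I)^{-1}K\big)w\le\lambda|w|^2.$$
Step 4 projects each output coordinate onto this span. Hence $\mathbb E\|f-\hat f\|_\nu^2\le\lambda\mu=\varepsilon^2\Lambda^2/2$, and
$$\mathbb E\left[\frac{\|f-\hat f\|_\nu^2}{\varepsilon^2\Lambda^2}+\frac{\varepsilon\Lambda|S|}{\sqrt2\,\mu}\right]\le1.$$
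With positive probability both terms are at most 1. ∎

*Theorem 2(b).* Put $b=\lfloor c_0\sqrt d/\varepsilon\rfloor$, so that $\sqrt d\le b\le d/2$. Form $J=\lfloor d/(2b)\rfloor$ disjoint coordinate blocks $(x_j,x'_j)\in\mathbb R^b\times\mathbb R^b$, and put
$$f_\omega=\frac1{C_1b}\sum_{j\le J}\sum_{a,a'\le b}x_{j,a}\,x'_{j,a'}\,\omega_{j,(a,a')}.$$
Here $D=b^2$. For regular $\omega$, Cauchy–Schwarz bounds the sum defining $\Lambda$ by $\sum_j|x_j||z'_j|\,|\Omega_jy|/(C_1b)\le1$.

Apply Lemma 2 to the unit spheres of the blocks, with $n=2b$, $p=2$ and $P_{(a,a')}=\sqrt{n(n+2)}\,\xi_a\xi'_{a'}$. Then $\kappa=1/(C_1b\sqrt{n(n+2)})$, so $\kappa\sqrt{Dd/8}\ge c\sqrt d/b\ge2\varepsilon$. The width is at least $cJb^2\ge cd^{3/2}/\varepsilon$. ∎

*Proposition 1(a).* Let $k=\lceil\mu/(\varepsilon\Lambda)\rceil$ and $T=\sum_ig_i\otimes u_i\otimes v_i$. Tool I gives a sum of $k$ rank-one tensors whose residual $R$ satisfies $\|R\|_F^2\le\mu^2/k$.

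Now use the greedy step of Fernandez de la Vega et al. (2005). While some unit rank-one tensor has inner product greater than $\mu/k$ with $R$, subtract the projection of $R$ onto it. Each step lowers $\|R\|_F^2$ by more than $\mu^2/k^2$, so there are at most $k$ steps. At the end, $|R(x,x,y)|\le\mu/k\le\varepsilon\Lambda$ for all $x,y\in B$. ∎

*Proposition 1(b).* Let $n=\lfloor d/2\rfloor$. On inputs $(x,z)\in\mathbb R^n\times\mathbb R^n$, take the $n^2$ neurons $x_az_j\,e_j/\sqrt n$. Then $\Lambda=1$. If fewer than $n^2/2$ are kept, then for some $j$ the set $A$ of deleted indices $a$ has $|A|>n/2$. At the input $(\mathbf 1_A/\sqrt{|A|},e_j)/\sqrt2$, every kept neuron vanishes, but $|f|=\frac12\sqrt{|A|/n}>1/3$. ∎

### A.5 Proof of Theorem 3: Gated modules

*Part (a).* Normalize $g_i,u_i,v_i$ to unit length. Neuron $i$ then has weight $\mu\pi_i$ and an activation $\sigma_i$ of the form $\sigma(Rt)/R$, which is still 2-Lipschitz and vanishes at zero. For $q=(x,z,y)$ put
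$$F_i(q)=\sigma_i(g_i\cdot x)(u_i\cdot z)(v_i\cdot y),\qquad H_i(q)=(g_i\cdot x)(u_i\cdot z)(v_i\cdot y).$$
Write $l$ for the sampled index $i_l$. By symmetrization with independent signs $s_l$,
$$\mathbb E\|f-\hat f\|_\infty\le\frac{2\mu}k\,\mathbb E\sup_{q\in B^3}\sum_ls_lF_l(q).\tag{1}$$

Let $\theta=d^{-1/4}$, and write $\langle G\rangle_q=\mathbb E_\gamma G(q+\theta\gamma)$ for a standard Gaussian $\gamma\in\mathbb R^{3d}$. If a random function $\Psi$ satisfies $\mathbb Ee^{\Psi(q)}\le1$ for every $q\in\mathbb R^{3d}$, then
$$\mathbb E\sup_{q\in B^3}\langle\Psi\rangle_q\le\tfrac32\sqrt d.\tag{2}$$
Indeed, the Donsker–Varadhan inequality gives $\langle\Psi\rangle_q\le|q|^2/(2\theta^2)+\log\langle e^\Psi\rangle_0$. The last term has nonpositive expectation by Jensen's inequality. We apply (2) three times.

**Step 1: the variance.** Define $V=\sup_{q\in B^3}\sum_l\langle H_l^2\rangle_q$, where
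$$\langle H_i^2\rangle_q=\big((g_i\cdot x)^2+\theta^2\big)\big((u_i\cdot z)^2+\theta^2\big)\big((v_i\cdot y)^2+\theta^2\big).\tag{3}$$
On $B^3$, each factor $a^2+\theta^2$ is at most $|a|+d^{-1/2}$. Expanding the product and using Lemma 1(a) gives
$$\sum_i\pi_i\langle H_i^2\rangle_q\le\big(1+\sqrt{\pi/2}\big)^3\Lambda/\mu.$$

Let $\chi_i=\min(1,H_i^2)$. Gaussian moment bounds and (3) give $\langle H_i^4\rangle_q\le27\langle H_i^2\rangle_q^2\le216\langle H_i^2\rangle_q$. Since $432\min(1,t)\ge t-t^2/432$ for $t\ge0$, it follows that $\langle H_i^2\rangle_q\le864\langle\chi_i\rangle_q$.

Because $e^t\le1+(e-1)t$ on $[0,1]$, inequality (2) applies to $\Psi=\sum_l\chi_l-(e-1)k\sum_i\pi_i\chi_i$. Combining these bounds,
$$\mathbb EV\le C\big(k\Lambda/\mu+\sqrt d\big).\tag{4}$$
For the next two steps, condition on the sample and set $\lambda=d^{1/4}/\sqrt V$.

**Step 2: the smoothed gate.** Apply (2) to $\Psi=\lambda\sum_ls_lF_l-\frac{\lambda^2}2\sum_lF_l^2$. Since $|F_l|\le2|H_l|$,
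$$\mathbb E_s\sup_{q\in B^3}\sum_ls_l\langle F_l\rangle_q\le\frac{3\sqrt d}{2\lambda}+2\lambda V.\tag{5}$$

**Step 3: the remainder.** Smoothing leaves the two linear factors unchanged. Hence
$$F_l(q)-\langle F_l\rangle_q=\psi_l(g_l\cdot x)\,w_l,\qquad w_l=(u_l\cdot z)(v_l\cdot y),$$
where $\psi_l(t)=\sigma_l(t)-\mathbb E\sigma_l(t+\theta\gamma_1)$. This function is 4-Lipschitz and bounded by $2\theta$. Put
$$R(z,y)=\sup_{x\in B}\sum_ls_lw_l\psi_l(g_l\cdot x).$$

For any fixed $z,y\in\mathbb R^d$, the contraction principle gives $\mathbb E_sR\le4\,\mathbb E_s|\sum_ls_lw_lg_l|\le4|w|$. Flipping $s_l$ changes $R$ by at most $4\theta|w_l|$. By the bounded differences inequality, (2) therefore applies to
$$\Psi=\lambda(R-4|w|)-2\lambda^2\theta^2|w|^2.$$
The function $R$ is convex in $z$ and in $y$ separately, so $R(z,y)\le\langle R\rangle_q$. Also, (3) gives $\langle|w|^2\rangle_q\le V/\theta^2$ on $B^3$. Thus
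$$\mathbb E_s\sup_{z,y\in B}R\le\frac{3\sqrt d}{2\lambda}+\frac{4\sqrt V}\theta+2\lambda V.\tag{6}$$

The right sides of (5) and (6) sum to $11d^{1/4}\sqrt V$. By (1) and (4),
$$\mathbb E\|f-\hat f\|_\infty\le\frac{C\mu d^{1/4}}k\sqrt{\frac{k\Lambda}\mu+\sqrt d}\le C\Lambda(\sqrt\tau+\tau).\qquad∎$$

*Part (b).* Let $p$ be the least even integer with $2^p\ge4d^4$. Put
$$n=2p,\qquad J=\lfloor d/(n+1)\rfloor,\qquad D=\lfloor c_0d/(\varepsilon^2p^4)\rfloor.$$
The range of $\varepsilon$ ensures $d\le D\le d^2$. Form disjoint coordinate blocks $(x_j,t_j)\in\mathbb R^n\times\mathbb R$. For unit vectors $\alpha_1,\dots,\alpha_D\in\mathbb R^n$ chosen below, put
$$f_\omega=\frac1{C_1D}\sum_{j\le J}\sum_{r\le D}(\alpha_r\cdot x_j)_+\;t_j\;\omega_{jr}.$$
For regular $\omega$ and $y\in B$ we have $\|\Omega_jy\|_1\le C_1D$. Cauchy–Schwarz over the blocks then gives $\Lambda\le1$. Let $A_j\xi$ equal $(\xi,1)/\sqrt2$ in block $j$ and zero elsewhere.

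**The test polynomials.** Let $Q_0,Q_1,\dots$ be the orthonormal Gegenbauer polynomials for the density $\rho(t)=\rho_0(1-t^2)^{(n-3)/2}$ of $\xi_1$. The Funk–Hecke formula states that, for unit $\alpha,\alpha'$,
$$\mathbb E[\phi(\alpha\cdot\xi)Q_p(\alpha'\cdot\xi)]=\mathbb E[\phi(\xi_1)Q_p(\xi_1)]\,\frac{Q_p(\alpha\cdot\alpha')}{Q_p(1)}.$$
Here $Q_p(1)^2$ is the dimension of the space of spherical harmonics of degree $p$. It is at least $\binom np\ge2^p$, because multilinear monomials are harmonic.

The functions $Q_p(\alpha_r\cdot\xi)$ have Gram matrix $\Gamma_{rr'}=Q_p(\alpha_r\cdot\alpha_{r'})/Q_p(1)$. For independent uniform $\alpha_r$, we have $\mathbb E\|\Gamma-I\|_F^2\le D^22^{-p}\le1/4$. Fix a choice with $\|\Gamma-I\|\le1/2$, and put
$$P_r=\sum_{r'}(\Gamma^{-1})_{rr'}Q_p(\alpha_{r'}\cdot\xi).$$
These polynomials have Gram matrix $\Gamma^{-1}$, of norm at most 2. They satisfy
$$\mathbb E[(\alpha_{r'}\cdot\xi)_+P_r]=\beta\,\delta_{rr'},\qquad\beta=\int_0^1tQ_p(t)\rho(t)\,dt.$$

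**The size of $\beta$.** We have $((1-t^2)\rho Q_p')'=-p(p+n-2)\rho Q_p$ and $((1-t^2)\rho)'=-(n-1)t\rho$. Integrating by parts twice gives
$$\beta=-\frac{\rho_0Q_p(0)}{(p-1)(p+n-1)}.$$
The recurrence $tQ_i=a_{i+1}Q_{i+1}+a_iQ_{i-1}$ has coefficients
$$a_i^2=\frac14\left(1-\frac{(n-2)(n-4)}{(2i+n-2)(2i+n-4)}\right),$$
which increase from $a_1^2=1/n$. Hence
$$|Q_p(0)|=\frac{a_1a_3\cdots a_{p-1}}{a_2a_4\cdots a_p}\ge\frac{a_1}{a_p}\ge n^{-1/2}.$$
Since $\rho_0\ge c\sqrt n$, we obtain $|\beta|\ge c/p^2$.

After changing the sign of all $P_r$ if necessary, Lemma 2 applies with $\kappa=|\beta|/(2C_1D)$. Moreover, $\kappa\sqrt{Dd/8}\ge cp^{-2}\sqrt{d/D}\ge2\varepsilon$. Since $p=\Theta(\log d)$, the width is at least
$$\frac{cJD}{\log p}\ge\frac{cd^2}{\varepsilon^2p^5\log p}\ge\frac{cd^2}{\varepsilon^2\log^6d}.\qquad∎$$

### A.6 Proof of Proposition 2: Exact order without calibration

This time the signs are stored in the gates.

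**Construction.** Let $n=\lfloor(d-1)/3\rfloor$, and let $h$ be the largest even integer at most $2c_0/\varepsilon^2$. Take an $h$-regular graph on $n$ vertices. It has $D=nh/2$ edges, with $n\le D\le c_0n/\varepsilon^2$. For each $j\le n$ and each edge $r$, choose $\omega_{jr}\in\{\pm1\}^n$.

On inputs $(x_0,x,x',z)\in\mathbb R\times(\mathbb R^n)^3$, define
$$f_\omega=\frac1{C_2D}\sum_{j\le n}\sum_{r=\{a,b\}}\big(\sqrt n(x_a+x_b)-x_0+\omega_{jr}\cdot x'\big)_+\;z_j\,e_j,\qquad C_2=3+C_1.$$
For regular $\omega$ and each $j$, the absolute gate preactivations sum to at most $nh+D+C_1D=C_2D$ on $B$. Hence $\Lambda\le1$.

**Test inputs.** Let $\eta\le1$ be a small constant. For $s\in\{\pm1\}^n$ and $|y|\le1$, evaluate output coordinate $j$ at the two inputs
$$\tfrac12\big(1,\ s/\sqrt n,\ \pm\eta y,\ e_j\big)\in B.$$
Write $\beta_r=s_a+s_b-1\in\{1,-1,-3\}$. The difference of the two outputs, multiplied by $2C_2D/\eta$, is
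$$G_{j,s}(y)=\sum_r\frac{(\beta_r+\eta\,\omega_{jr}\cdot y)_+-(\beta_r-\eta\,\omega_{jr}\cdot y)_+}{2\eta}=M_j(s)\cdot y+\sum_r\psi_r(\omega_{jr}\cdot y),$$
where
$$M_j(s)=\sum_{r=\{a,b\}}\frac{(1+s_a)(1+s_b)}4\,\omega_{jr}.$$
Each $\psi_r$ is odd and 1-Lipschitz, and vanishes on $[-1/\eta,1/\eta]$. Therefore
$$|\psi_r(t)-\psi_r(t')|\le\eta(|t|+|t'|)|t-t'|.$$

For random $\omega$, the terms $\psi_r(\omega_{jr}\cdot y)$ are independent and centered. Their increments are bounded by $\eta$ times a product of two subgaussian variables, so they have subexponential norm at most $C\eta|y-y'|$.

Let $\Delta_{j,s}=\sup_{|y|\le1}|\sum_r\psi_r(\omega_{jr}\cdot y)|$. Chain along $2^{-i}$-nets of the ball, starting from $y=0$. Level $i\ge1$ has at most $e^{Cni}$ links of length at most $C2^{-i}$. Bernstein's inequality gives
$$(\mathbb E\Delta_{j,s}^2)^{1/2}\le C\eta\sum_{i\ge1}2^{-i}\big(\sqrt{Dni}+ni\big)\le C\eta\sqrt{nD}.$$
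By Markov's inequality, at least half of all arrays are both regular and such that the average of $\Delta_{j,s}^2$ over $j,s$ is at most $C\eta^2nD$. Call these arrays *good*.

**Decoding.** Let $\omega$ be good, and suppose that $\hat f$ gives all tested outputs to within $3\varepsilon$. Form $\hat G_{j,s}$ from $\hat f$, and let $y\mapsto\hat M_j(s)\cdot y$ be a best uniform linear approximation to it on the unit ball. Then
$$|\hat M_j(s)-M_j(s)|\le2\big(\Delta_{j,s}+12C_2D\varepsilon/\eta\big).$$
Note that $D\varepsilon\le\sqrt{c_0nD}$. Choosing first $\eta$ and then $c_0$ small makes the mean square of this error over $j,s$ at most $nD/64$.

For $r=\{a,b\}$ we have $\omega_{jr}=4\,\mathbb E_s[M_j(s)s_as_b]$. Define $\hat\omega_{jr}$ from $\hat M_j$ in the same way, and let $N=n^2D$. Bessel's inequality gives $\sum_{j,r}|\hat\omega_{jr}-\omega_{jr}|^2\le N/4$. So $\hat f$ determines a sign vector that agrees with $\omega$ in at least $3N/4$ places.

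As in Lemma 2, any family of approximants serving all good arrays has at least $\frac12e^{N/8}$ members. Since $N\ge cd^3/\varepsilon^2$, this proves (a).

**Column selections.** Suppose every good array admits a column selection of width $k$ with the required error. The kept indices and their sign vectors can be chosen in at most $2^{nD+kn}$ ways.

On the test inputs for $j$, only the $k_j$ kept neurons with up vector $e_j$ can be nonzero. The tested output therefore lies in a space of dimension at most $k_j$ determined by those choices, and it is bounded by 2. Replace it by a point of an $\varepsilon$-net of this bounded set in the supremum norm. Such a net has at most $(5/\varepsilon)^{k_j}$ points.

The resulting approximants have error at most $3\varepsilon$ on the tested outputs, so
$$2^{nD+kn}(5/\varepsilon)^k\ge\tfrac12e^{n^2D/8}.$$
Since $n$ is large and $\varepsilon\ge d^{-1/2}$, this forces $k\ge cnD\ge cd^2/\varepsilon^2$, proving (b). ∎

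## B Limitations

These are worst-case results, and we report no experiments. Trained modules may be far more compressible. The scale $\Lambda$ can also exceed the output of the full module when neurons cancel.

The lower bounds against arbitrary activations use continuous calibration distributions. Theorem 3(b) loses a factor $\log^6d$ and requires $\varepsilon\le c/\log^2d$. Proposition 2 removes both restrictions only for uniform error, and only for column selections or finite encodings.

Finally, Proposition 1(a) uses best rank-one tensor approximations. We do not know whether its width can be reached in polynomial time.
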